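\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\sT}{\mathsf T}
\newcommand{\sG}{\mathsf G}
\newcommand{\uu}{{\underline u}}

\begin{document}
\title{Wasserstein Policy Gradient with Generative Policies:\\
Natural-Gradient Rates and a Sharp Depth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
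\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) converges globally in entropy-regularized
Markov decision processes, but its known rate is exponentially small in the
ratio of the horizon to the temperature $\tau$. We show that this obstacle
disappears when each action is generated in $K$ stages and WPG is applied to
every stage. We work on general state spaces and assume no concavity,
isoperimetry or coverage. At a depth $K$ polynomial in the problem parameters,
the value gap from the Gaussian initialization is at most
$2\Delta_r e^{-\beta t}/(1-\gamma)$ at all times. Here $\Delta_r$ is the reward
range, $\gamma$ the discount factor and $\beta$ the action penalty. The exponent
does not depend on the temperature, the horizon or the dimension. The reason is
that the law of the generated action follows the natural policy gradient flow.
We prove this with explicit error bounds, also in discrete time and with inexact
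critics, and obtain a polynomial iteration complexity. Finally, we determine
what each depth achieves: at low temperature, the worst-case convergence time is
$\exp(\Theta(1/(\tau K)))$ up to polynomial factors. Depth of order
$1/(\tau\log(1/\tau))$ is therefore necessary and sufficient for convergence in
time polynomial in $1/\tau$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two geometries are commonly used to optimize stochastic policies over continuous
actions. Natural policy gradient (NPG) reweights actions~\cite{kakade}. Under
entropy regularization it converges at a rate that does not depend on the shape
of the Q-function~\cite{cen,kerimkulov}, but each update requires normalizing or
sampling a Gibbs distribution. Wasserstein policy gradient (WPG) moves sampled
actions along the gradient of the Q-function~\cite{zhang,pfau}. Its update is an
explicit Langevin step, which makes it attractive for generative policies.

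Zhu, Gao and Li~\cite{zgl} proved that WPG converges globally for discounted
Markov decision processes (MDPs) with general state spaces; see also~\cite{siska}
for finite state spaces. Let the rewards lie in $[0,\Delta_r]$, with action
penalty $\beta|a|^2/2$ and temperature $\tau$. From the Gaussian initialization,
their explicit rate for the flow is
\begin{equation}\label{eq:old}
2\beta(1-\gamma)\exp\Bigl(-\frac{\Delta_r}{\tau(1-\gamma)}\Bigr).
\end{equation}
The exponential comes from a log-Sobolev inequality (LSI). They obtain better
rates near the optimum, and later removed the exponential factor for
linear-quadratic control~\cite{zgl-lq}. In general, however, a Langevin particle
needs exponential time to leave a suboptimal mode. This leaves the following
question.
\begin{quote}\itshape
Can WPG attain the rate of NPG on general MDPs, from a fixed initialization and
without assumptions on the shape of the Q-function?
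\end{quote}

We show that it can, provided that the policy has enough depth. A policy of depth
$K$ generates its action as $K^{-1/2}(\xi_0+\dots+\xi_{K-1})$, where the law of
each increment may depend on the current partial sum. We apply WPG to all these
conditional laws simultaneously, with the original penalty and temperature. Depth
one is the dynamics of~\cite{zgl}. It already represents every policy, so the
benefit of depth here is entirely one of optimization.

Treating the stages of a generative policy as steps of a larger MDP is common
practice~\cite{dppo}, as is regularizing stage by stage~\cite{dime,amdp}. The
approximation and statistical properties of diffusion policies are studied
in~\cite{vu}. The closest convergence results concern controlled diffusions,
which correspond to $K=\infty$. They cover policy gradient flows~\cite{zhoulu},
mirror descent~\cite{sethi}, and Newton and gradient flows of diffusion
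laws~\cite{bai}. For generative models, path-space trust regions are known to
produce geometric annealing~\cite{blessing}, and Newton
matching~\cite{newton} realizes the Fisher--Rao direction. These works suggest
what should happen at infinite depth. For finitely many Gaussian stages,
\cite{han} proves linear convergence of a policy iteration under sufficiently
strong regularization.

The difficulty at finite depth and weak regularization is to control the
intermediate value functions. They are values of suboptimal policies, and each
one drives the preceding stage. A direct Gr\"onwall argument loses a factor
exponential in the inverse temperature, which would only move the exponential
from the time to the depth. We avoid this loss by studying an exponentially
weighted time average of the critic. Its Bellman residual is damped along the
dynamics, which keeps the critic uniformly close to an explicit smooth function.

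\paragraph{Contributions.}
To our knowledge, these are the first global guarantees for WPG on general MDPs
in which every dependence on the problem parameters is polynomial.
\begin{itemize}[itemsep=0.4em]
\item \emph{A rate independent of temperature, horizon and dimension.}
At polynomial depth, the rate~\eqref{eq:old} improves to $\beta$. Convergence is
to the exact optimum, and the depth does not depend on the target accuracy
(Theorem~\ref{thm:flow}).
\item \emph{Deep WPG implements NPG.}
The generated policy tracks the NPG flow in total variation. This also holds for
an explicit discrete-time update whose critic gradients carry arbitrary errors of
inverse polynomial size (Theorem~\ref{thm:discrete}).
\item \emph{A sharp tradeoff between depth and time.}
For every MDP and every depth, the time is at most $\exp(O(1/(\tau K)))$ up to
polynomial factors. A one-state example attains this order
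(Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:threshold}).
\end{itemize}
As in~\cite{zgl}, we count optimization time, given policy evaluation at all
states. Here these include the intermediate states of the generator.
Remark~\ref{rem:oracle} discusses this model.

\paragraph{Organization.}
Section~\ref{sec:model} defines the dynamics. Section~\ref{sec:average} proves
the estimate on the averaged critic. Sections~\ref{sec:flow}
and~\ref{sec:discrete} apply it in continuous and discrete time, and
Section~\ref{sec:depth} treats arbitrary depth. The appendices contain the
one-stage estimates and the construction of the flow.

\section{Model Setup and Wasserstein Policy Gradient at Depth
\texorpdfstring{$K$}{K}}\label{sec:model}

\subsection{MDP Setup and Standing Assumption}

The state space $\cS$ is standard Borel, actions lie in $\R^d$, and
$\gamma\in[0,1)$. The reward $r$ and the transition kernel $P$ are Borel. Let
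$\rho_\beta=\mathcal N(0,(\tau/\beta)I_d)$. A policy $\mu$ with
$\sup_s\KL(\mu(\cdot\mid s)\|\rho_\beta)<\infty$ has value
\[
V^\mu(s)=\E_{s,\mu}\sum_{n\ge0}\gamma^n
\bigl[r(s_n,a_n)-\tau\KL(\mu(\cdot\mid s_n)\|\rho_\beta)\bigr].
\]
Up to an additive constant, this is the entropy-regularized value with penalty
$\beta|a|^2/2$. Write $\psi_V=r+\gamma PV$. The optimal value $V^\star$ is the
fixed point of the monotone $\gamma$-contraction
$T^\star V=\tau\log\int e^{\psi_V/\tau}\dd\rho_\beta$, and the optimal policy is
$\pi^\star\propto e^{\psi_{V^\star}/\tau}\rho_\beta$.

\begin{assumption}\label{ass}
We have $0\le r\le\Delta_r$. For every $s$, the function $r(s,\cdot)$ has an
$L_r$-Lipschitz gradient bounded by $G_r$. For every $s$ and every Borel $V$ with
$|V|\le1$, the function $(PV)(s,\cdot)$ has an $L_p$-Lipschitz gradient bounded
by $G_p$.
\end{assumption}

This follows from Assumptions~1 and~2 of~\cite{zgl} after shifting the reward and
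removing a null set of states. It is in force throughout. Set
\begin{gather*}
\Delta=\frac{\Delta_r}{1-\gamma},\qquad
G=\frac{G_r+G_p(\Delta+\tau)}{\sqrt{\beta\tau}},\\
\Lambda=\max\Bigl\{2,\ \frac1{1-\gamma},\ \frac\Delta\tau,\ G,\
\frac{L_r+L_p(\Delta+\tau)}\beta\Bigr\}.
\end{gather*}

\subsection{Generative Policies and Their Bellman Equations}

Let $h=1/K$. A \emph{policy of depth $K$} consists of kernels
$\pi_j(\dd\xi\mid s,x)$ for $0\le j<K$. At state $s$, it starts from $X_0=0$,
draws $\xi_j\sim\pi_j(\cdot\mid s,X_j)$, sets $X_{j+1}=X_j+\sqrt h\,\xi_j$, and
plays $X_K$. Let $\mu(\cdot\mid s)$ be the law of $X_K$. When the relative
entropies below are uniformly bounded, the \emph{critic} is the unique bounded
solution of
\begin{equation}\label{eq:eval}
\begin{gathered}
F_j(s,x)=\int F_{j+1}(s,x+\sqrt h\xi)\,\pi_j(\dd\xi\mid s,x)
-\tau\KL(\pi_j(\cdot\mid s,x)\|\rho_\beta),\\
F_K=\psi_V,\qquad V=F_0(\cdot,0).
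\end{gathered}
\end{equation}
If all increments have law $\rho_\beta$, then so does $X_K$. By the chain rule
and data processing, the expected sum of the $K$ relative entropies is therefore
at least $\KL(\mu(\cdot\mid s)\|\rho_\beta)$. Hence
\begin{equation}\label{eq:sandwich}
V\le V^\mu\le V^\star\le\Delta.
\end{equation}

\subsection{Wasserstein Policy Gradient Dynamics}

The soft Q-function at $(s,j,x)$ is
$\xi\mapsto F_{j+1}(s,x+\sqrt h\xi)-\beta|\xi|^2/2$. The WPG flow runs the
Langevin diffusion of this function at every $(s,j,x)$:
\begin{equation}\label{eq:WPGF}\tag{$\mathtt{WPGF}_K$}
\dd\xi_t=\bigl[-\beta\xi_t+\sqrt h\,\nabla F^t_{j+1}(s,x+\sqrt h\xi_t)\bigr]\dd t
+\sqrt{2\tau}\,\dd B_t,\qquad\xi_0\sim\rho_\beta.
\end{equation}
Here $\pi^t_j(\cdot\mid s,x)$ is the law of $\xi_t$, and $(F^t,V_t)$ is the
critic of $\pi^t$. Gradients act on the spatial variable. A solution is required
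to have $F^t_j$ jointly Borel and $C^1$ in $x$, with $F^t_j$ and $\nabla F^t_j$
bounded on bounded time intervals.

In discrete time we freeze the critic gradient over a step of length $\eta$ and
integrate the Gaussian part exactly. For $t\in\{0,\eta,2\eta,\dots\}$,
\begin{equation}\label{eq:WPG}\tag{$\mathtt{WPG}_K$}
\xi_{t+\eta}=e^{-\beta\eta}\xi_t
+\frac{1-e^{-\beta\eta}}\beta\sqrt h\,b^t_{j+1}(s,x+\sqrt h\xi_t)
+\sqrt{1-e^{-2\beta\eta}}\,z_t.
\end{equation}
The variables $\xi_0$ and $z_t$ are independent with law $\rho_\beta$. The field
$b^t_{j+1}$ is any Borel field with
$\|b^t_{j+1}-\nabla F^t_{j+1}\|_\infty\le\delta$.

For both dynamics, $\mu_t$ denotes the generated policy. We measure its gap in
the original MDP,
\[
E(t)=\|V^\star-V^{\mu_t}\|_\infty.
\]

\subsection{Units and Functional Inequalities}

Theorems are stated in the original units. \emph{In all lemmas, propositions and
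proofs we take $\beta=\tau=1$.} This is achieved by dividing actions by
$\sqrt{\tau/\beta}$, dividing rewards by $\tau$ and multiplying time by $\beta$.
The constants $G$ and $\Lambda$ are unchanged. For $-1\le V\le\Delta$,
\begin{equation}\label{eq:terminal}
|\psi_V|\le\Lambda,\qquad|\nabla\psi_V|\le G\le\Lambda,\qquad
\Lip(\nabla\psi_V)\le\Lambda.
\end{equation}
The letter $C$ denotes absolute constants.

Let $\rho=\mathcal N(0,I_d)$ and $N_v\phi(x)=\int\phi(x+\sqrt v\xi)\rho(\dd\xi)$.
For a law $\pi$ of the increment at $x$, abbreviate
$\pi(\phi)=\int\phi(x+\sqrt h\xi)\pi(\dd\xi)$. The one-stage optimality operator
and Gibbs law are
\[
\sT\phi=\log N_he^\phi,\qquad
\sG_x[\phi](\dd\xi)\propto e^{\phi(x+\sqrt h\xi)}\rho(\dd\xi).
\]
They satisfy
\begin{equation}\label{eq:gibbs}
\pi(\phi)-\KL(\pi\|\rho)=\sT\phi(x)-\KL(\pi\|\sG_x[\phi]).
\end{equation}
The operator $\sT$ is monotone and nonexpansive in the sup norm. Also
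$\sT^n\phi=\log N_{nh}e^\phi$, so $T^\star V(s)=\sT^K[\psi_V(s,\cdot)](0)$.

Let $\mathcal I(\nu\|p)=4\int|\nabla\sqrt{\dd\nu/\dd p}|^2\dd p$. A law $p$
satisfies $\LSI(\alpha)$ if $\mathcal I(\nu\|p)\ge2\alpha\KL(\nu\|p)$ for all
$\nu$. We use three known facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item An $\alpha$-strongly log-concave law satisfies $\LSI(\alpha)$~\cite{bgl}.
\item If $p$ satisfies $\LSI(\alpha)$ and $\sup\phi-\inf\phi\le\Omega$, then the
law proportional to $e^\phi p$ satisfies $\LSI(\alpha e^{-\Omega})$~\cite{holley}.
\item If $\phi$ is $\ell$-Lipschitz, then the law proportional to $e^\phi\rho$ is
the image of $\rho$ under an $e^{\ell^2/2+2\ell}$-Lipschitz
map~\cite[Theorem~1.4]{brigati}. It therefore satisfies $\LSI(e^{-\ell^2-4\ell})$.
\end{enumerate}

\section{Bellman Structure of the Averaged Critic}\label{sec:average}

This section works at one state $s$, which we omit. It regards the terminal
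function $F^t_K$ as a given input. Fix $T\ge0$ and put $S=1+T$. To treat both
dynamics together, let $\eta=0$ stand for the flow. Set $\uu=u$ if $\eta=0$, and
$\uu=\eta\lfloor u/\eta\rfloor$ otherwise. When $\eta>0$, the time $t$ ranges
over multiples of $\eta$.

\subsection{One-Stage Estimates}

Let $b^u(y)$ be a Borel field with $|b|\le A$, and fix $t\le T$. Let $\pi_x$ be
the law at time $t$ of
\begin{equation}\label{eq:stage}
\dd\xi_u=\bigl[-\xi_u+\sqrt h\,b^\uu(x+\sqrt h\xi_\uu)\bigr]\dd u
+\sqrt2\,\dd B_u,\qquad\xi_0\sim\rho.
\end{equation}
For $\eta>0$, this process satisfies~\eqref{eq:WPG} at the grid times. For
bounded Borel $\phi$, define
\[
J(x)=\pi_x(\phi)-\KL(\pi_x\|\rho).
\]

\begin{lemma}[One-stage estimates]\label{lem:stage}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $J$ is $C^2$. Together with its first two derivatives, it is
bounded by a constant $C'$ depending only on $A,T,h,d$ and a bound on
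$\|\phi\|_\infty$. If $(\tilde b,\tilde\phi)$ obeys the same bounds and
$|b^\uu-\tilde b^\uu|\le\ell(u)$, then
\begin{align*}
\|J-\tilde J\|_\infty&\le\|\phi-\tilde\phi\|_\infty+C'\|\ell\|_{L^2(0,t)},\\
\|\nabla J-\nabla\tilde J\|_\infty&\le
C'\|\phi-\tilde\phi\|_\infty+C'\|\ell\|_{L^2(0,t)}.
\end{align*}
\item Suppose that $|\nabla\phi|\le A$ and $A\sqrt{Sh}\le1$. Then $w=J-N_h\phi$
satisfies
\[
|w|\le CA^2Sh,\qquad|\nabla w|\le CA^2S^{3/2}\sqrt h.
\]
\item In the setting of (ii), fix $x$ and a bounded $C^1$ function $\Phi$ with
$|\nabla\Phi|\le A$. Suppose that $\nabla\Phi(x)=\int_0^te^{u-t}\bar b^\uu\dd u$
for some vectors with $|\bar b^\uu|\le A$. Suppose also that
\[
|b^\uu(x+\sqrt h\xi)-\bar b^\uu|\quad\text{and}\quad
|\nabla\Phi(x+\sqrt h\xi)-\nabla\Phi(x)|
\]
are at most $\sigma(1+|\xi|/\sqrt d)$ for all $u,\xi$. Then $\bar\pi=\sG_x[\Phi]$
satisfies
\[
\bigl|J(x)-\bar\pi(\phi)+\KL(\bar\pi\|\rho)\bigr|\le CAS\sigma h,\qquad
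\KL(\pi_x\|\bar\pi)\le CS\sigma^2h.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:stage}. It is essential that part~(ii) involves
no derivative of $b$. Otherwise each of the $K$ stages would cost one derivative.

\subsection{The Averaged Critic Nearly Solves the Optimality Equation}

Let $F^t_K$ be jointly Borel, with $|F^t_K|$, $|\nabla F^t_K|$ and
$\Lip(\nabla F^t_K)$ at most $\Lambda$. For $j=K-1,\dots,0$, let
$\pi^t_j(\cdot\mid x)$ and $F^t_j$ be the law $\pi_x$ and the function $J$ above.
They are formed from $\phi=F^t_{j+1}$ and any field $b_{j+1}$ with
$\|b^\uu_{j+1}-\nabla F^\uu_{j+1}\|_\infty\le\delta$. Define
\[
\Phi^t_j=\int_0^te^{u-t}F^\uu_j\,\dd u,\qquad U^t_j=F^t_j-\Phi^t_j.
\]
The averaged critic $\Phi$ is used only in the analysis.

\begin{proposition}[Averaged-critic estimate]\label{prop:average}
There is an absolute constant $C_0$ with the following property. Suppose that
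\[
\varepsilon:=C_0\Lambda^{11}S^5\log^2(2K)\bigl(\sqrt{d/K}+\eta+\delta\bigr)\le1,
\]
and put $\varepsilon_0=\varepsilon/(200\Lambda)$. Then, for all $t\le T$ and all
$j$, we have $\|\nabla F^t_j\|_\infty\le3\Lambda^2$ and
\begin{align}
\|\Phi^t_j-\sT^{K-j}\Phi^t_K\|_\infty&\le\varepsilon_0,\label{eq:avg-a}\\
U^t_0&\ge\inf U^t_K-2\varepsilon_0,\label{eq:avg-b}\\
\TV(\mu_t,\hat\mu_t)&\le3\varepsilon_0,
\qquad\text{where }\hat\mu_t\propto e^{\Phi^t_K}\rho.\label{eq:avg-c}
\end{align}
\end{proposition}

\begin{proof}
With absolute constants $C_1,C_2\ge2$ fixed below, set
\[
A=4\Lambda^2,\quad M=C_1A^2S^2\log(2K),\quad
\sigma=M(\sqrt{dh}+\eta+\delta),\quad\omega=C_2AS\sigma.
\]
Choose $C_0$ so that $M\omega=\varepsilon_0$. Since $\varepsilon_0\le1/400$, we
have $\omega\le\varepsilon_0$, $\delta\le1$ and $A\sqrt{Sh}\le M\sqrt h\le1/2$.

We prove the gradient bound by backward induction, at all times simultaneously.
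It holds for $j=K$. Fix $j<K$ and assume it for all indices $i>j$. The fields
$b_i$ with $i>j$ are then bounded by $A$.

\emph{Step 1: the gradients vary slowly.}
For $j\le i<K$, Lemma~\ref{lem:stage}(ii) applies to $w_i=F_i-N_hF_{i+1}$.
Iterating this definition gives
\[
F_i=w_i+\Bigl[N_{(K-i)h}F_K+\sum_{n=i+1}^{K-1}N_{(n-i)h}w_n\Bigr].
\]
In operator norm, $\|\nabla^2N_vw\|\le C\|w\|_\infty/v$. The Hessian of the
bracket is therefore at most $\Lambda+CA^2S\log(2K)$. Adding the bound on
$\nabla w_i$ and taking $C_1$ large, we obtain
\begin{equation}\label{eq:slow}
|\nabla F^t_i(y)-\nabla F^t_i(x)|\le M(\sqrt h+|y-x|),\qquad j\le i\le K.
\end{equation}
The same bound holds for $\Phi^t_i$ by averaging.

Let $\bar\pi^t_i=\sG_x[\Phi^t_{i+1}]$ for $j\le i<K$. By~\eqref{eq:slow},
Lemma~\ref{lem:stage}(iii) applies with $\bar b^\uu=\nabla F^\uu_{i+1}(x)$. For
$e_i=F_i-\bar\pi_i(F_{i+1})+\KL(\bar\pi_i\|\rho)$, it gives
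\begin{equation}\label{eq:e}
|e_i|\le CAS\sigma h,\qquad\KL(\pi_i\|\bar\pi_i)\le CS\sigma^2h.
\end{equation}

\emph{Step 2: the residual is damped.}
Let $H_i=\sT\Phi_{i+1}-\Phi_i$, which vanishes at $t=0$. By~\eqref{eq:gibbs},
$\sT\Phi_{i+1}=\bar\pi_i(\Phi_{i+1})-\KL(\bar\pi_i\|\rho)$. Therefore
\begin{equation}\label{eq:U}
U_i=\bar\pi_i(U_{i+1})+H_i+e_i.
\end{equation}
For the flow, $\dot\Phi=U$. Hence, for almost every $t$,
\begin{equation}\label{eq:damping}
\dot H_i=\bar\pi_i(U_{i+1})-U_i=-H_i-e_i.
\end{equation}
In discrete time, $\Phi^{t+\eta}=\Phi^t+\bar\eta U^t$ with $\bar\eta=1-e^{-\eta}$.
For $c\in[0,1]$, the second derivative of $c\mapsto\sT(\Phi_{i+1}+cU_{i+1})(x)$
is the variance of a $2A\sqrt h$-Lipschitz function under a $1$-Lipschitz tilt of
$\rho$. By (F3) and the resulting Poincar\'e inequality, it is at most $CA^2h$.
Taylor's formula and~\eqref{eq:U} give
\[
\bigl|H^{t+\eta}_i-(1-\bar\eta)H^t_i+\bar\eta e^t_i\bigr|\le C\bar\eta^2A^2h.
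\]
In both cases $|H^t_i|\le\sup_u|e^u_i|+C\eta A^2h$. Since $\eta A^2\le\sigma$, a
large $C_2$ ensures
\begin{equation}\label{eq:small}
|H_i|\le h\omega,\qquad|e_i|\le h\omega,\qquad
\KL(\pi_i\|\bar\pi_i)\le h\omega^2,\qquad j\le i<K.
\end{equation}

\emph{Step 3: comparison with an explicit function.}
Fix $t$ and put $\hat\Phi_j=\sT^{K-j}\Phi_K$. As $\sT$ is nonexpansive,
\eqref{eq:small} gives $\|\Phi_j-\hat\Phi_j\|_\infty\le\omega$.

Consider paths $(X_j,\dots,X_K)$ with $X_j=x$. Let $\bar{\mathbb P}$ be their law
under the kernels $\bar\pi_i$. Relative to the Gaussian random walk, its density
is
\[
\exp\sum_{i=j}^{K-1}\bigl[\Phi_{i+1}(X_{i+1})-\sT\Phi_{i+1}(X_i)\bigr]
=\exp\Bigl(\Phi_K(X_K)-\Phi_j(x)-\sum_{i=j}^{K-1}H_i(X_i)\Bigr).
\]
Let $\hat{\mathbb P}$ have density $\exp(\Phi_K(X_K)-\hat\Phi_j(x))$. The ratio of
the two densities lies in $[e^{-2\omega},e^{2\omega}]$, so
$\TV(\bar{\mathbb P},\hat{\mathbb P})\le2\omega$. Iterating~\eqref{eq:U} gives
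\begin{equation}\label{eq:U-sum}
|U_j(x)-\bar\E\,U_K(X_K)|\le2\omega.
\end{equation}
Define $\hat F_j(x)=\hat\Phi_j(x)+\hat\E\,U_K(X_K)$. Since $|U_K|\le2\Lambda$,
\begin{equation}\label{eq:close}
\|F_j-\hat F_j\|_\infty\le3\omega+8\Lambda\omega\le10\Lambda\omega.
\end{equation}

\emph{Step 4: closing the induction.}
We have $\hat\E\,U_K=N_v(U_Ke^{\Phi_K})/N_v(e^{\Phi_K})$ with $v=(K-j)h$.
Differentiating under the Gaussian integrals gives
\[
\nabla\hat F_j=\hat\E\,\nabla F_K
+\operatorname{Cov}_{\hat{\mathbb P}}(U_K,\nabla\Phi_K),\qquad
|\nabla\hat F_j|\le\Lambda+2\Lambda^2.
\]
By~\eqref{eq:slow}, a directional derivative of $F_j$ differs from the difference
quotient over distance $1/M$ by at most $M\sqrt h+1/2\le1$.
Using~\eqref{eq:close} in that quotient, we find
\[
|\nabla F_j|\le\Lambda+2\Lambda^2+20\Lambda M\omega+1
\le\Lambda+2\Lambda^2+2\le3\Lambda^2.
\]
The induction is complete, so Steps 1--3 hold for all $j$. Step 3
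gives~\eqref{eq:avg-a}, and~\eqref{eq:U-sum} gives~\eqref{eq:avg-b}. Finally take
$j=0$ and $x=0$. By~\eqref{eq:small} and the chain rule, the path law under $\pi$
has relative entropy at most $\omega^2$ with respect to $\bar{\mathbb P}$. Under
$\hat{\mathbb P}$, the law of $X_K$ is $\hat\mu_t$. Pinsker's inequality
gives~\eqref{eq:avg-c}.
\end{proof}

Without its error term, \eqref{eq:damping} is the residual equation of Newton's
flow. This reflects the classical relation between policy iteration and Newton's
method~\cite{puterman}; see~\cite{bai,newton} for diffusion models.

\section{Global Convergence of the WPG Flow}\label{sec:flow}

Define the dissipation at $(s,j,x)$ by
\[
g^t_j(s,x)=\mathcal I\bigl(\pi^t_j(\cdot\mid s,x)\,\big\|\,
\sG_x[F^t_{j+1}(s,\cdot)]\bigr).
\]
Let $\cR^t$ be the Bellman resolvent of $\pi^t$. Thus $(\cR^tq)_j(s,x)$ is the
expected sum of $q$ over all stages visited from $(s,j,x)$, including the first,
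with a discount $\gamma$ at each transition of the environment.

\begin{proposition}[Well-posedness and monotonicity]\label{prop:wp}
For every $K$, \eqref{eq:WPGF} has a unique solution.
\begin{enumerate}[label=(\roman*)]
\item Each $F^t_j(s,x)$ lies in $[0,\Delta]$ and is locally Lipschitz in $t$. For
every $(s,j,x)$ with $j<K$ and almost every $t$,
\begin{equation}\label{eq:dissipation}
\dot F^t=\cR^tg^t\ge g^t\ge0.
\end{equation}
\item The law $\pi^t_j(\cdot\mid s,x)$ solves a continuity equation whose velocity
has squared $L^2(\pi^t_j)$ norm $g^t_j(s,x)$.
\item We have $\pi^t_j(\dd\xi\mid s,x)\le e^{F^t_{j+1}(s,x+\sqrt h\xi)}\rho(\dd\xi)$.
\end{enumerate}
\end{proposition}

For $K=1$, identity~\eqref{eq:dissipation} is~\cite[Lemma~3]{zgl}. The transitions
between stages are deterministic, so the results of~\cite{zgl} do not apply
directly when $K>1$. Appendix~\ref{app:wp} gives the proof.

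\subsection{Main Convergence Result}

\begin{theorem}[Convergence at rate $\beta$]\label{thm:flow}
There is an absolute constant $C$ such that, if $K/\log^4(2K)\ge Cd\Lambda^{23}$,
then the solution of~\eqref{eq:WPGF} satisfies
\[
E(t)\le\frac{2\Delta_r}{1-\gamma}\,e^{-\beta t}\qquad\text{for all }t\ge0.
\]
\end{theorem}

The same bound holds for
$\tau\sup_s\KL(\mu_t(\cdot\mid s)\|\pi^\star(\cdot\mid s))$, by the identity
$(I-\gamma P^\mu)(V^\star-V^\mu)=\tau\KL(\mu\|\pi^\star)$
of~\cite[Lemma~1]{zgl}. The theorem allows $\pi^\star$ to have an exponentially
small LSI constant. In that case even the local rate of~\cite[Theorem~4]{zgl} is
exponentially small.

\subsection{Proof of Theorem~\ref{thm:flow}}

\paragraph{Proof strategy.}
Proposition~\ref{prop:average} brings every stage within a constant of its optimal
value in logarithmic time. A local gradient-dominance inequality then removes the
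remaining error. Its neighborhood must not shrink with $K$. We achieve this by a
total-variance argument of the kind used in~\cite{azar}.

Let $F^\star_j=\sT^{K-j}\psi_{V^\star}$ and $\pi^\star_j=\sG_x[F^\star_{j+1}]$, so
that $F^\star_0(\cdot,0)=V^\star$. Set
\[
W^t_j=F^\star_j-F^t_j,\qquad\cE(t)=\max_{0\le j\le K}\|W^t_j\|_\infty.
\]
By~\eqref{eq:sandwich} and~\eqref{eq:gibbs}, $W^t\ge0$ and $E(t)\le\cE(t)$. By
Proposition~\ref{prop:wp}, $\cE$ is nonincreasing and $\cE(0)\le\Delta$.

\begin{lemma}[Local gradient dominance]\label{lem:local}
If $K\ge20\Lambda^2$ and $\cE(t)\le1/100$, then $\cR^tg^t\ge W^t$.
\end{lemma}

\begin{proof}
Omit $t$. The Hessian of $F^\star_j$ is a tilted mean of $\nabla^2\psi_{V^\star}$
plus a tilted covariance of $\nabla\psi_{V^\star}$. Hence $\nabla F^\star_j$ is
$(\Lambda+\Lambda^2)$-Lipschitz, and $\pi^\star_j$ satisfies $\LSI(0.9)$ by (F1).
The law $p_j=\sG_x[F_{j+1}]$ is proportional to $e^{-W_{j+1}}\pi^\star_j$. By (F2),
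\begin{equation}\label{eq:local-lsi}
g_j\ge1.7R_j,\qquad R_j:=\KL(\pi_j\|p_j).
\end{equation}

Let $D_j=\KL(\pi_j\|\pi^\star_j)$ and $v_j=\operatorname{Var}_{\pi_j}(W_{j+1})$.
By~\eqref{eq:gibbs},
\[
W_j=D_j+\pi_j(W_{j+1}),\qquad W_K=\gamma P[W_0(\cdot,0)],
\]
so $\cR D=W$. Since $v_j=\pi_j(W_{j+1}^2)-(W_j-D_j)^2$, we also have
\[
W_j^2\le2\cE D_j-v_j+\pi_j(W_{j+1}^2),\qquad W_K^2\le\gamma P[W_0(\cdot,0)^2].
\]
Iterating gives $0\le W^2\le2\cE W-\cR v$. Thus $\cR v\le2\cE W$.

Put $f=W_{j+1}-\pi_j(W_{j+1})$, so that $|f|\le\cE$. By Jensen's inequality,
\[
R_j=D_j+\log\pi^\star_j(e^{-f})\ge D_j-\pi^\star_j(f).
\]
In terms of densities, let $\chi=\sqrt{\pi^\star_j}-\sqrt{\pi_j}$. Then
$\pi^\star_j-\pi_j=2\chi\sqrt{\pi_j}+\chi^2$ and $\int\chi^2\le D_j$. Consequently
$\pi^\star_j(f)\le2\sqrt{v_jD_j}+\cE D_j$. Applying $\cR$ and the Cauchy--Schwarz
inequality,
\[
\cR R\ge(1-\cE)W-2\sqrt{(\cR v)(\cR D)}
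\ge\bigl(1-\cE-2\sqrt{2\cE}\bigr)W\ge0.7\,W.
\]
Together with~\eqref{eq:local-lsi}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Once $\cE\le1/100$, Lemma~\ref{lem:local} and~\eqref{eq:dissipation} give
$\dot W\le-W$ at every $(s,j,x)$ with $j<K$. The resulting decay passes to
$W_K=\gamma P[W_0(\cdot,0)]$. This proves the theorem if $\Delta\le1/100$.

Otherwise take $T=\log(200\Delta)$. Then $S^{10}\le C\Lambda$, so the depth
condition makes Proposition~\ref{prop:average} applicable at every state, with
$\eta=\delta=0$. Let $\bar V_t=\Phi^t_0(\cdot,0)$. Averaging $F^u_K=\psi_{V_u}$
gives
\begin{equation}\label{eq:avg-terminal}
\Phi^t_K=(1-e^{-t})r+\gamma P\bar V_t.
\end{equation}
By~\eqref{eq:avg-a} and nonexpansiveness, for all $j$ and $t\le T$,
\[
\|\Phi^t_j-F^\star_j\|_\infty
\le\varepsilon_0+e^{-t}\Delta_r+\gamma\|\bar V_t-V^\star\|_\infty.
\]
The case $j=0$, $x=0$ bounds $\|\bar V_t-V^\star\|_\infty$ by
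$(\varepsilon_0+e^{-t}\Delta_r)/(1-\gamma)$. Substituting back gives the same
bound for every $j$. Moreover,
$\varepsilon_0/(1-\gamma)\le1/200\le\Delta e^{-t}$.

Since $F^t_j$ is nonnegative and nondecreasing in $t$, we have
$F^t_j\ge\Phi^t_j$. Hence $\cE(t)\le2\Delta e^{-t}$ on $[0,T]$. At time $T$ this
bound equals $1/100$, and the first paragraph extends it to all later times.
\end{proof}

\section{Discrete-Time WPG and Natural Policy Gradient}\label{sec:discrete}

\subsection{Main Approximation Result}

With time rescaled by $\beta/\tau$, the NPG, or Fisher--Rao,
flow~\cite{kerimkulov} is
\begin{equation}\label{eq:npg}
\partial_t\log\nu_t=\frac\beta\tau\Bigl(r+\gamma PV^{\nu_t}
-\tau\log\frac{\nu_t}{\rho_\beta}-V^{\nu_t}\Bigr),\qquad\nu_0=\rho_\beta.
\end{equation}
Let $\pi^\star_\lambda$ and $V^\star_\lambda$ be the optimal policy and value for
the reward $\lambda r$. Then $\nu_t=\pi^\star_\lambda$ with
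$\lambda=1-e^{-\beta t}$; see~\cite{muller} for this description in finite MDPs.
To verify it, differentiate the optimality equation in $\lambda$. This shows that
$V'=\partial_\lambda V^\star_\lambda$ is the expected discounted sum of $r$ under
$\pi^\star_\lambda$, so $V^{\pi^\star_\lambda}=V^\star_\lambda+(1-\lambda)V'$.
Both sides of~\eqref{eq:npg} then equal
$(\beta/\tau)(1-\lambda)(r+\gamma PV'-V')$.

\begin{theorem}[WPG at large depth follows NPG]\label{thm:discrete}
Run~\eqref{eq:WPG} with step size $\eta$ and critic error $\delta$, or
run~\eqref{eq:WPGF} and put $\eta=\delta=0$. Let $T\ge0$, and suppose that
\[
\varepsilon:=C_0\Lambda^{11}(1+\beta T)^5\log^2(2K)
\Bigl(\sqrt{\frac dK}+\beta\eta+\frac\delta{\sqrt{\beta\tau}}\Bigr)\le1.
\]
Then the dynamics is well defined up to time $T$, and for all $t\le T$,
\[
\sup_s\TV\bigl(\mu_t(\cdot\mid s),\nu_t(\cdot\mid s)\bigr)\le\varepsilon,\qquad
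E(t)\le\frac{\Delta_r}{1-\gamma}e^{-\beta t}+\tau\varepsilon.
\]
\end{theorem}

Take $\beta T$ of order $\log(\Lambda/\varepsilon)$. The gap $2\tau\varepsilon$ is
then reached in $\widetilde O(\Lambda^{11}/\varepsilon)$ iterations at depth
$\widetilde O(d\Lambda^{22}/\varepsilon^2)$, where $\widetilde O$ hides powers of
$\log(d\Lambda/\varepsilon)$. The iteration bound of~\cite[Corollary~1]{zgl} has
the same power of $\varepsilon$, but contains the factor $e^{2\Delta/\tau}$.

\begin{remark}[The evaluation model]\label{rem:oracle}
The update uses only gradients of the current policy's value. It never normalizes
or samples a Gibbs law. Theorem~\ref{thm:discrete} shows that inverse polynomial
accuracy of these gradients suffices. That accuracy is required uniformly over
$(s,j,x)$, however, and we do not bound the cost of learning or storing such a
critic. The results are therefore not a polynomial-query algorithm for black-box
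nonconcave optimization.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:discrete}}

A discrete step may lower the value. We therefore prove by induction that
$V_t\ge-1$, which keeps~\eqref{eq:terminal} valid. For the flow this follows from
Proposition~\ref{prop:wp}, and the argument below applies with $\tilde V=V_t$.

Suppose that $V_u\ge-1$ at all earlier times. The earlier drifts are bounded, so
$\pi^t$ has bounded relative entropies and its critic exists. Let $\mathcal T$ map
$V$ to the function $F_0(\cdot,0)$ computed from $F_K=\psi_V$ under $\pi^t$. This
is a $\gamma$-contraction with fixed point $V_t$. Let $\tilde V\in[-1,\Delta]$ be
the fixed point of $V\mapsto\max\{-1,\mathcal TV\}$.

Apply Proposition~\ref{prop:average} up to time $t$, with terminal functions
$\psi_{V_u}$ for $u<t$ and $\psi_{\tilde V}$ at time $t$. The last choice affects
neither $\pi^t$ nor $\Phi^t$. Put $\lambda=1-e^{-t}$ and
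$\bar V_t=\Phi^t_0(\cdot,0)$. Identity~\eqref{eq:avg-terminal} still holds.
By~\eqref{eq:avg-a}, $\bar V_t$ solves the optimality equation for $\lambda r$ up
to $\varepsilon_0$. Hence
\begin{equation}\label{eq:path}
\|\bar V_t-V^\star_\lambda\|_\infty\le\Lambda\varepsilon_0.
\end{equation}
Next, $U^t_K=e^{-t}r+\gamma P(\tilde V-\bar V_t)$ and $r\ge0$.
By~\eqref{eq:avg-b},
\[
\tilde V-\bar V_t\ge\mathcal T\tilde V-\bar V_t=U^t_0(\cdot,0)
\ge\gamma\inf(\tilde V-\bar V_t)-2\varepsilon_0.
\]
It follows that
$\tilde V\ge\bar V_t-2\Lambda\varepsilon_0\ge V^\star_\lambda-3\Lambda\varepsilon_0$.
Since $V^\star_\lambda\ge0$, we have $\tilde V>-1$. Thus $\tilde V=V_t$, and the
induction closes.

The bound on $E(t)$ follows from $V^\star_\lambda\ge V^\star-\Delta e^{-t}$
and~\eqref{eq:sandwich}. By~\eqref{eq:avg-terminal} and~\eqref{eq:path}, the log
density ratio of $\hat\mu_t$ and $\pi^\star_\lambda$ is at most
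$2\Lambda\varepsilon_0$ in absolute value. With~\eqref{eq:avg-c}, this gives
$\TV(\mu_t,\nu_t)\le(3+2\Lambda)\varepsilon_0\le\varepsilon$.\qed

\section{The Tradeoff between Depth and Time}\label{sec:depth}

\subsection{Main Result at Arbitrary Depth}

\begin{theorem}[Depth--time tradeoff]\label{thm:tradeoff}
Consider~\eqref{eq:WPGF} at any depth $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $\varepsilon\in(0,1]$ and $\mathsf L=\log(2K\Lambda/\varepsilon)$. Then
$E(t)\le\tau\varepsilon$ whenever
\[
\beta t\ge CnK\Lambda^2\mathsf L^2\exp\Bigl(\frac{2G^2}K\Bigr),\qquad
n=\min\Bigl\{|\cS|,\ \bigl(C\Lambda^2\sqrt{dK\mathsf L}\bigr)^d\Bigr\}.
\]
\item Take one state, $d=1$ and $\beta=1$. Let $r$ be smooth and nondecreasing,
with $r=0$ on $(-\infty,1]$ and $r=4$ on $[2,\infty)$. There is an absolute
$\tau_0>0$ such that, for all $\tau\le\tau_0$,
\[
E(t)\ge\frac1{1-\gamma}\qquad\text{whenever}\qquad
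1+t\le\frac{\tau^3}{K^2}\exp\Bigl(\frac1{3\tau K}\Bigr).
\]
\end{enumerate}
\end{theorem}

For a fixed MDP and penalty, $G^2=O(1/\tau)$ and $\Lambda=O(1/\tau)$ as
$\tau\to0$. The exponents in the two parts thus have the same order, which gives
the following threshold.

\begin{corollary}[Critical depth]\label{cor:threshold}
Let $K(\tau)$ be bounded by a polynomial in $1/\tau$. The following are
equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every MDP satisfying Assumption~\ref{ass} and every $\beta>0$, the time
to reach $E(t)\le\tau$ is bounded by a polynomial in $1/\tau$ as $\tau\to0$.
\item $\liminf_{\tau\to0}K(\tau)\,\tau\log(1/\tau)>0$.
\end{enumerate}
\end{corollary}

The scale has a simple explanation. By time $t$, one stage explores displacements
of order $\sqrt{\tau\log t/K}$. The critic passes what it finds to the preceding
stage, so $K$ stages reach a distance of order $\sqrt{K\tau\log t}$.

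\subsection{Proof of the Upper Bound}

\paragraph{Proof strategy.}
By monotonicity, each state has long time windows in which its terminal function
changes little. In such a window the stages converge one after another, from last
to first. The state thereby performs an approximate step of value iteration.

Put
\[
\varepsilon'=\frac\varepsilon{2\Lambda},\qquad\alpha=e^{-7-2G^2/K},\qquad
\vartheta=\frac1\alpha\log\frac{2K\Lambda}{\varepsilon'}.
\]
By Gaussian concentration, there is $m\in[2,C\Lambda\sqrt{d\mathsf L}]$ such that
\begin{equation}\label{eq:zeta}
\zeta:=e^\Delta\rho(|\xi|>m-1)\qquad\text{satisfies}\qquad
(\Delta+8)\zeta\le\frac{\alpha\varepsilon'}{2K}.
\end{equation}
Let $\mathbb B_j=\{|x|\le jm\sqrt h\}$. Fix a state $s$ and omit it. Call a window
$[t_1,t_2]$ of length $K\vartheta$ \emph{quiet} if $F^{t_2}_K\le F^{t_1}_K+1$ on
$\mathbb B_K$.

\emph{Step 1: quiet windows exist.}
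The ball $\mathbb B_K$ has a $1/(4\Lambda)$-net with at most
$(1+8\Lambda m\sqrt K)^d$ points. The function $F^{t_2}_K-F^{t_1}_K$ is
nonnegative and $2\Lambda$-Lipschitz. In a window that is not quiet, it therefore
exceeds $1/2$ at some net point. Also, some $V_t(s')$ increases by more than $1$
in such a window. All these quantities are nondecreasing and lie in $[0,\Delta]$.
Hence a family of nonoverlapping windows has at most $2n\Lambda$ members that are
not quiet. Every interval of length $T_1=3n\Lambda K\vartheta$ thus contains a
quiet window.

\emph{Step 2: the induction in a quiet window.}
Let $\hat F_j=\sT^{K-j}F^{t_1}_K$. These functions are $G$-Lipschitz and take
values in $[0,\Delta]$. If $x\in\mathbb B_j$ and $|\xi|\le m$, then
$x+\sqrt{(K-j)h}\,\xi\in\mathbb B_K$. Throughout the window we therefore have, on
$\mathbb B_j$,
\begin{equation}\label{eq:window-upper}
F^t_j\le\sT^{K-j}F^t_K\le\log(e^{1+\hat F_j}+\zeta)\le\hat F_j+2.
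\end{equation}
We claim that
\begin{equation}\label{eq:window-lower}
F^t_j\ge\hat F_j-(K-j)\varepsilon'/K\quad\text{on }\mathbb B_j,
\qquad t_1+(K-j)\vartheta\le t\le t_2.
\end{equation}
For $j=K$ this is monotonicity. Assume it for $j+1$. Fix $x\in\mathbb B_j$ and a
time at which it holds.

\emph{Step 3: an LSI with a small defect.}
Let $\tilde F$ be $F^t_{j+1}$ clipped to $[\hat F_{j+1}-1,\hat F_{j+1}+2]$. Define
the finite measures
\[
q=e^{F^t_{j+1}(x+\sqrt h\xi)}\rho,\qquad\tilde q=e^{\tilde F(x+\sqrt h\xi)}\rho.
\]
By~\eqref{eq:window-upper} and the induction hypothesis, they agree on
$\{|\xi|\le m\}$. Each gives mass at most $\zeta$ to $\{|\xi|>m-1\}$. Their total
masses $Z,\tilde Z$ lie in $[1,e^\Delta]$ and differ by at most $\zeta$. By (F3),
(F2) and $4G\sqrt h\le G^2h+4$, the law $\tilde q/\tilde Z$ satisfies
$\LSI(\alpha)$.

Let $u=(\dd\pi^t_j/\dd q)^{1/2}$. Proposition~\ref{prop:wp}(iii) gives $u\le1$.
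Moreover,
\[
g^t_j=4\int|\nabla u|^2\dd q,\qquad
R:=\sT F^t_{j+1}(x)-F^t_j(x)=\int u^2\log u^2\,\dd q+\log Z.
\]
Put $v=u\min\{1,(m-|\xi|)_+\}$ and $c=\int v^2\dd\tilde q\in[1-\zeta,1]$. The LSI
gives
\[
\int v^2\log v^2\,\dd\tilde q-c\log c+c\log\tilde Z
\le\frac2\alpha\int|\nabla v|^2\dd\tilde q\le\frac{g^t_j+4\zeta}\alpha.
\]
The first term on the left is at least $\int u^2\log u^2\,\dd q-\zeta$. The second
is nonnegative, and the third is at least $\log Z-(\Delta+1)\zeta$. Hence
\begin{equation}\label{eq:defective}
g^t_j\ge\alpha R-(\Delta+6)\zeta.
\end{equation}

\emph{Step 4: conclusion.}
Restrict the integral defining $\sT F^t_{j+1}(x)$ to $|\xi|\le m$. The induction
hypothesis and $\log(1-\zeta)\ge-2\zeta$ give
\[
\sT F^t_{j+1}(x)\ge\hat F_j(x)-(K-j-1)\varepsilon'/K-2\zeta.
\]
Combining this with~\eqref{eq:dissipation}, \eqref{eq:defective}
and~\eqref{eq:zeta}, we obtain
\[
\dot F^t_j(x)\ge\alpha\Bigl[\hat F_j(x)
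-\bigl(K-j-\tfrac12\bigr)\frac{\varepsilon'}K-F^t_j(x)\Bigr].
\]
After a further time $\vartheta$, the bracket is at most
$\Delta e^{-\alpha\vartheta}\le\varepsilon'/(2K)$. This
proves~\eqref{eq:window-lower}.

The case $j=0$ reads $V_{t_2}(s)\ge T^\star V_{t_1}(s)-\varepsilon'$. The quiet
window depends on $s$, but Step 1 and monotonicity give
\[
V_{t+T_1}\ge T^\star V_t-\varepsilon'\qquad\text{at all states, for all }t\ge0.
\]
Therefore $\|V^\star-V_{kT_1}\|_\infty\le\gamma^k\Delta+\Lambda\varepsilon'$.
Taking $k=\lceil\Lambda\log(2\Lambda/\varepsilon)\rceil$ and
using~\eqref{eq:sandwich} proves part~(i).\qed

\subsection{Proof of the Lower Bound}

With one state, $\gamma PV$ is constant in the action. The policies then do not
depend on $\gamma$, and the gap is proportional to $1/(1-\gamma)$. We may thus
take $\gamma=0$. In this proof $\tau$ denotes the original temperature. After
rescaling, the reward vanishes on $(-\infty,\ell]$ with $\ell=\tau^{-1/2}$, and
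$\Delta=4/\tau$.

Put $m=\ell\sqrt h=(\tau K)^{-1/2}$ and $T=\tau^3K^{-2}e^{m^2/3}$. There is
nothing to prove unless $T\ge1$, which forces $m^2\ge9\log(1/\tau_0)$. For small
$\tau_0$, we then have
\[
z:=\rho(\xi>m-1)\le e^{-(m-1)^2/2}\le\frac{e^{-m^2/3}}{256e},
\qquad\text{so}\qquad2\sqrt{eT\Delta z}\le\frac1{K\Delta}.
\]
We show by backward induction that
\begin{equation}\label{eq:cone}
F^t_j(x)\le(K-j)/K\qquad\text{for }x\le j\ell/K,\ t\le T.
\end{equation}
This holds for $j=K$. Assume it for $j+1$, and fix $x\le j\ell/K$. For $\xi\le m$
we have $x+\sqrt h\xi\le(j+1)\ell/K$. Proposition~\ref{prop:wp}(iii) therefore
gives $\pi^t_j([m-1,m]\mid x)\le ez$.

Test the continuity equation against $\min\{1,(\xi-m+1)_+\}$.
By~\eqref{eq:dissipation}, $\int_0^Tg^u_j\,\dd u\le\Delta$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:leak}
\pi^t_j(\xi>m\mid x)\le z+\int_0^t\sqrt{ez\,g^u_j}\,\dd u
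\le z+\sqrt{eT\Delta z}\le\frac1{K\Delta}.
\end{equation}
Dropping the entropy term in~\eqref{eq:eval}, we obtain
$F^t_j(x)\le(K-j-1)/K+1/K$. This proves~\eqref{eq:cone}.

The generated action exceeds $\ell$ only if some increment exceeds $m$. Applying
\eqref{eq:leak} to the first such increment shows that
$\mu_t((\ell,\infty))\le1/\Delta$. In the original units, this gives
$V^{\mu_t}\le\tau$. On the other hand,
\[
V^\star\ge4+\tau\log\rho(\xi\ge2\ell)\longrightarrow2\qquad\text{as }\tau\to0.
\]
Hence $E(t)\ge1$ for small $\tau_0$, which proves part~(ii).\qed

\section{Concluding Remarks}

Depth connects the two geometries of policy optimization. At depth one, WPG can be
exponentially slow. At polynomial depth, the same local update follows NPG and
converges at a rate set by the action penalty alone. Between these regimes, the
logarithm of the worst-case time decreases like $1/(\tau K)$.

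We have not optimized the powers of $\Lambda$ in Theorems~\ref{thm:flow}
and~\ref{thm:discrete}. Corollary~\ref{cor:threshold} locates the depth needed for
polynomial time, but the smallest depth giving rate $\beta$ remains open. Our
proofs also use the Gaussian initialization and uniform control of the critic.
Replacing the latter by an error bound under a sampling distribution is a natural
next step.

\appendix
\section{Proof of the One-Stage Estimates}\label{app:stage}

\paragraph{Likelihood ratios.}
Let $Y=x+\sqrt h\xi$, where $\xi$ solves~\eqref{eq:stage}. Let $\mathbb P_x$ be
the law of $Y$ on $[0,t]$, and let $\mathbb Q_x$ be this law for $b=0$.
Expectations and norms below refer to $\mathbb Q_x$. Under this measure, $\xi$ is a
stationary Ornstein--Uhlenbeck process driven by a Brownian motion $B$. Girsanov's
theorem gives
\[
Z:=\frac{\dd\mathbb P_x}{\dd\mathbb Q_x}
=\exp\Bigl(\int_0^t\theta_u\cdot\dd B_u-\frac12\int_0^t|\theta_u|^2\dd u\Bigr),
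\qquad\theta_u=\sqrt{h/2}\;b^\uu(Y_\uu).
\]
The density of $\pi_x$ with respect to $\rho$ is $f=\E[Z\mid\xi_t]$.

Put $\kappa=A\sqrt{Sh}$, so that $\int_0^t|\theta_u|^2\dd u\le\kappa^2$. All $L^p$
norms of $Z^{\pm1}$ are bounded in terms of $p$ and $\kappa$. By Jensen's
inequality, so are those of $f^{\pm1}$. For a second field $\tilde b$ bounded by
$A$ and for $p\ge2$,
\begin{equation}\label{eq:ratio}
\|Z-\tilde Z\|_p+\|f-\tilde f\|_p+\|\log f-\log\tilde f\|_p
\le C_{p,\kappa}\Bigl(\int_0^t\|\theta_u-\tilde\theta_u\|_{4p}^2\,\dd u\Bigr)^{1/2}.
\end{equation}
Indeed, the Burkholder--Davis--Gundy and Minkowski inequalities bound
$\|\log Z-\log\tilde Z\|_{4p}$ by the right side. Then use H\"older's inequality
with
\[
|Z-\tilde Z|\le(Z+\tilde Z)|\log Z-\log\tilde Z|,\qquad
|\log f-\log\tilde f|\le(f^{-1}+\tilde f^{-1})|f-\tilde f|.
\]
For $\kappa\le1$, the constant depends only on $p$.

\paragraph{Part (i).}
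The process $Y$ solves
\[
\dd Y_u=[x-Y_u+hb^\uu(Y_\uu)]\dd u+\sqrt{2h}\,\dd B'_u,\qquad
Y_0\sim\mathcal N(x,hI_d),
\]
where $B'=B-\int\theta\,\dd u$ is a Brownian motion under $\mathbb P_x$. The point
$x$ enters only through the initial mean and a constant drift. Thus, whatever the
regularity of $b$,
\[
\frac{\dd\mathbb P_{x+z}}{\dd\mathbb P_x}
=\exp\Bigl(z\cdot\Sigma-\frac{(1+t/2)|z|^2}{2h}\Bigr),
\]
where
\[
\Sigma=\Sigma^0-\frac12\int_0^tb^\uu(Y_\uu)\,\dd u,\qquad
\Sigma^0=\frac{\xi_0+B_t/\sqrt2}{\sqrt h}.
\]
The same formula with $\Sigma^0$ gives $\dd\mathbb Q_{x+z}/\dd\mathbb Q_x$.

Let $a_z$ and $n_z$ be the conditional expectations, given $Y_t$, of
$\dd\mathbb P_{x+z}/\dd\mathbb Q_x$ and $\dd\mathbb Q_{x+z}/\dd\mathbb Q_x$. They
are smooth functions of $z$ with values in every $L^p$, $p<\infty$. Their
reciprocals are locally bounded in every such $L^p$, so their logarithms are
smooth as well. All bounds are uniform in $x$. Consequently
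\[
J(x+z)=\E\bigl[a_z(\phi(Y_t)-\log a_z+\log n_z)\bigr]
\]
is smooth in $z$, with the asserted bounds.

Since $n_z$ is a ratio of Gaussian densities,
$\E[\Sigma^0\mid\xi_t]=\nabla_zn_z|_{z=0}=\xi_t/\sqrt h$. Also $\E[Z\Sigma]=0$.
Differentiating at $z=0$ gives
\begin{equation}\label{eq:J}
J(x)=\E[f(\phi(Y_t)-\log f)],\qquad
\nabla J(x)=\E\bigl[(\phi(Y_t)-\log f)Z\Sigma+f\Sigma^0\bigr].
\end{equation}
The two stability estimates follow from~\eqref{eq:J}, \eqref{eq:ratio}, H\"older's
inequality and $|\Sigma-\tilde\Sigma|\le\frac12\int_0^t\ell(u)\,\dd u$. In the
first one, the coefficient of $\|\phi-\tilde\phi\|_\infty$ is $\E f=1$.

\paragraph{Part (ii).}
Now $\kappa\le1$. Taking $\tilde b=0$ in~\eqref{eq:ratio} bounds the $L^4$ norms
of $Z-1$, $f-1$ and $\log f$ by $C\kappa$. Let $\bar\phi=\phi(Y_t)-N_h\phi(x)$.
The Gaussian Poincar\'e inequality gives $\|\bar\phi\|_2\le\kappa$. Hence
\[
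|w|=\bigl|\E[(f-1)\bar\phi]-\E[f\log f]\bigr|
\le\kappa\|f-1\|_2+\|f-1\|_2^2\le C\kappa^2.
\]
Subtracting $\nabla N_h\phi=\E[\bar\phi\,\Sigma^0]$ from~\eqref{eq:J} and
rearranging,
\[
\nabla w=\E\bigl[(\bar\phi-\log f)(Z\Sigma-\Sigma^0)\bigr]
+\E\bigl[(f-1-\log f)\Sigma^0\bigr].
\]
For a unit vector $e$, we have $\|e\cdot\Sigma^0\|_4\le C\sqrt{S/h}$. Therefore
\[
\|e\cdot(Z\Sigma-\Sigma^0)\|_2
\le\tfrac12At\|Z\|_2+\|Z-1\|_4\|e\cdot\Sigma^0\|_4\le CAS.
\]
Also $0\le f-1-\log f\le(f-1)\log f$. Combining these bounds,
\[
|\nabla w|\le C\kappa AS+C\kappa^2\sqrt{S/h}\le CA^2S^{3/2}\sqrt h.
\]

\paragraph{Part (iii).}
For the spatially constant field $\bar b$, the law of $\xi_t$ is
$\mathcal N(\sqrt h\nabla\Phi(x),I_d)$. Let $f_0$ be its density with respect to
$\rho$. By~\eqref{eq:ratio} and the hypothesis on $b$,
\[
\|f-f_0\|_4\le C\sigma\sqrt{Sh}.
\]
Put $\varphi_0=\sqrt h\nabla\Phi(x)\cdot\xi$ and
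$\varphi_1=\Phi(x+\sqrt h\xi)-N_h\Phi(x)$. Both are centered and
$A\sqrt h$-Lipschitz. The dimension-free Gaussian inequality
$\|\varphi-\E\varphi\|_p\le C_p\|\nabla\varphi\|_p$~\cite{pisier} shows that
$D=\varphi_1-\varphi_0$ satisfies $\|D\|_8\le C\sigma\sqrt h$.

For $c\in[0,1]$, let $f_c$ be the density proportional to $e^{\varphi_0+cD}$, so
that $f_1=\dd\bar\pi/\dd\rho$. By Gaussian concentration, $\|f_c^{\pm1}\|_8\le C$
and $\|\log f_1\|_2\le C\kappa$. Since $\partial_cf_c=f_c(D-\E[f_cD])$, we get
$\|f_1-f_0\|_4\le C\|D\|_8$. Thus
\[
\|f-f_1\|_4\le C\sigma\sqrt{Sh}.
\]
The function $\Theta(v)=v\log v-v+1$ has derivative $\log v$. It follows that
\begin{align*}
\bigl|J(x)-\bar\pi(\phi)+\KL(\bar\pi\|\rho)\bigr|
&=\bigl|\E[(f-f_1)\bar\phi-\Theta(f)+\Theta(f_1)]\bigr|\\
&\le\|f-f_1\|_2\bigl(\|\bar\phi\|_2+\|\log f\|_2+\|\log f_1\|_2\bigr)
\le CAS\sigma h.
\end{align*}
Finally, $\KL(\pi_x\|\bar\pi)\le\E[(f-f_1)^2/f_1]
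\le\|f-f_1\|_4^2\|f_1^{-1}\|_2\le CS\sigma^2h$.\qed

\section{Well-Posedness and Differentiation of the Critic}\label{app:wp}

We prove Proposition~\ref{prop:wp}, adapting the clipped fixed-point construction
of~\cite{zgl}. Fix $T$. Constants $C'$ may depend on $T$, $K$ and the model.

We use the following facts from~\cite[Lemmas~12 and~13]{zgl}, which rest
on~\cite{ags,wang}. Let $c_t$ be a Borel field that is bounded and uniformly
Lipschitz in space. Let $\pi^t$ be the law of the solution of
$\dd\xi_t=(-\xi_t+c_t(\xi_t))\dd t+\sqrt2\,\dd B_t$ with $\xi_0\sim\rho$. Then
$\mathcal I(\pi^t\|\rho)\le C'(1+1/t)$ on $(0,T]$, with a constant depending only
on $T$, $d$ and the two bounds on $c$. For positive times, $\pi^t$ solves the
continuity equation with velocity $v_t=c_t-\nabla\log(\pi^t/\rho)$. Its relative
entropy is locally absolutely continuous, and
\begin{equation}\label{eq:chain}
\frac{\dd}{\dd t}\KL(\pi^t\|\rho)=\int\nabla\log(\pi^t/\rho)\cdot v_t\,\dd\pi^t.
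\end{equation}
By starting at time $-1$ with $c_t=0$ for $t<0$, we see that the Fisher
information is in fact bounded on all of $[0,T]$.

\emph{Step 1: a fixed point.}
Consider Borel functions $V:[0,T]\times\cS\to[-1,\Delta]$, with the complete metric
induced by $\|V\|_\lambda=\sup_{t,s}e^{-\lambda t}|V_t(s)|$, where $\lambda\ge1$.
Given $V$, put $F^t_K=\psi_{V_t}$. Define $\pi^t_j$ and $F^t_j$ backward in $j$,
using~\eqref{eq:stage} with $b=\nabla F_{j+1}$. By Lemma~\ref{lem:stage}(i), all
$F^t_j$ are bounded with bounded Lipschitz gradients, uniformly in $V$. Picard
iteration for the diffusions gives joint measurability.

For two inputs $V,\tilde V$, the same lemma gives
$\|\nabla F_j-\nabla\tilde F_j\|_\lambda\le C'\|V-\tilde V\|_\lambda$ by induction.
It then gives
\[
\|F_j-\tilde F_j\|_\lambda\le\|F_{j+1}-\tilde F_{j+1}\|_\lambda
+C'\lambda^{-1/2}\|V-\tilde V\|_\lambda.
\]
Also $\|F_K-\tilde F_K\|_\lambda\le\gamma\|V-\tilde V\|_\lambda$ and
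$F_0\le\Delta$. Hence $V\mapsto\max\{-1,F_0(\cdot,0)\}$ is a contraction for large
$\lambda$, and it has a unique fixed point.

\emph{Step 2: differentiation.}
This step applies to the fixed point and to any solution of~\eqref{eq:WPGF}. In
both cases the drifts are Lipschitz by Lemma~\ref{lem:stage}(i). Fix $(s,j,x)$ and
write $\varphi^t(\xi)=F^t_{j+1}(s,x+\sqrt h\xi)$. The velocity
$v_t=\nabla\varphi^t-\nabla\log(\pi^t_j/\rho)$ has squared norm $g^t_j$, which
proves part~(ii). This norm is uniformly bounded. Hence $\pi^t_j$ is Lipschitz in
time in Wasserstein distance, and its relative entropy is Lipschitz
by~\eqref{eq:chain}. Therefore
\[
\|F^t_j-F^u_j\|_\infty\le\|F^t_{j+1}-F^u_{j+1}\|_\infty+C'|t-u|,\qquad
\|F^t_K-F^u_K\|_\infty\le\gamma\|F^t_0-F^u_0\|_\infty.
\]
As $\gamma<1$, every $F^t_j$ is Lipschitz in $t$ in the sup norm.

The laws $\pi^t_j$ have densities. By mollification, we may thus test the
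continuity equation against the bounded Lipschitz function
$(t,\xi)\mapsto\varphi^t(\xi)$. Subtracting~\eqref{eq:chain} gives, at each point
and for almost every $t$,
\begin{equation}\label{eq:stage-dissipation}
\dot F^t_j=g^t_j+\pi^t_j(\dot F^t_{j+1}),\qquad\dot F^t_K=\gamma P\dot V_t.
\end{equation}
Here dots denote the bounded Borel versions given by upper limits of difference
quotients with steps $1/n$.

\emph{Step 3: monotonicity and uniqueness.}
On any interval where $V_t=F^t_0(\cdot,0)$, we
iterate~\eqref{eq:stage-dissipation} along the trajectory of $\pi^t$. Each finite
segment of that trajectory is absolutely continuous with respect to its law under
Gaussian increments, which does not depend on $t$. Fubini's theorem therefore
disposes of the exceptional times. The remainder vanishes because $\dot F$ is
bounded and $\gamma<1$. This yields~\eqref{eq:dissipation} on that interval.

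At $t=0$ all relative entropies vanish. Thus $\inf V_0\ge\gamma\inf V_0$, so
$V_0\ge0$ and $F^0_j\ge0$. By continuity in the sup norm, the clipping is inactive
for a short time. While it is inactive, $V_t\ge V_0\ge0$, so it never becomes
active. The fixed point therefore solves~\eqref{eq:WPGF} and satisfies part~(i).

Conversely, every solution satisfies $0\le V_t\le\Delta$ by the same argument
and~\eqref{eq:sandwich}. It is therefore the fixed point. Since $T$ is arbitrary,
existence and uniqueness hold globally.

\emph{Step 4: the density bound.}
Freeze $\varphi^t$ at the left endpoints $t_i$ of a partition of $[0,t]$. On
$[t_i,t_{i+1}]$, the resulting diffusion preserves the finite measure
$e^{\varphi^{t_i}}\rho$. We have $\rho\le e^{\varphi^0}\rho$ and
$\varphi^{t_i}\le\varphi^{t_{i+1}}$. By induction, its law at time $t$ is at most
$e^{\varphi^t}\rho$.

The function $\varphi^t$ is Lipschitz in time, and its gradient is Lipschitz in
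space. By interpolation, $\nabla\varphi^t$ is uniformly continuous in time.
By~\eqref{eq:ratio}, the frozen laws converge to $\pi^t_j$ in total variation as
the mesh tends to zero. This proves part~(iii).\qed

\end{document}
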